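\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{From Vanishing Fluctuations to Periodic Oscillations: Well-Mixed Best-Response Dynamics with a Growing Number of Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a well-mixed population of $N$ coordinators and anticoordinators who are activated uniformly at random and play best responses. When the thresholds and proportions of the types are fixed and generic, the fluctuations in the share of each strategy are known to vanish as $N$ grows. We show that this fails once the number $p$ of types may tend to infinity, however slowly. For every $\delta>0$ and every sufficiently small amplitude, we construct populations in which the share converges, from any initial state, to a periodic triangular wave of that amplitude. The period is at most $N^{8/3+\delta}e^{N/p}$ activations. Yet the mean dynamics of each of these populations always equilibrate. With a bounded number of types, no nonconstant continuous periodic limit exists. We also prove that in every large population with $p$ types, swings of a fixed amplitude are in the long run at least $N^{2+c}e^{cN/p}$ activations apart on average, where $c>0$ depends only on the amplitude. Hence, order $N/\ln N$ types are necessary and sufficient for swings of a small fixed amplitude to recur in polynomial time.
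\end{abstract}

\section{Introduction}
Fashions come and go, and so does the willingness to volunteer or to get vaccinated. One explanation is the coexistence of \emph{coordinators}, who take an action when enough others take it \cite{gran}, and \emph{anticoordinators}, who take it when few others do. Can this coexistence alone make a sizable part of a large society change its mind again and again?

Under asynchronous best responses, populations of only one of the two kinds equilibrate \cite{rrc}. A mixture may have no equilibrium \cite{vanelli} and may wander forever in an invariant set, even if it is well mixed \cite{roohi}. Cycles have also been found under synchronous updates \cite{grabisch} and in structured populations \cite{cao}.

For asynchronous well-mixed populations, Aghaeeyan and Ramazi \cite{ar} proved that the mean dynamics always converge to an equilibrium. Using stochastic approximation \cite{roth}, they showed that the invariant measures concentrate on these equilibria, and they concluded that the fluctuations vanish with the population size. They later added imitators to the population \cite{ar2}. These results fix the thresholds and proportions of the types before the size tends to infinity, and they give no rate.

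A larger society, however, usually has more kinds of people. Do the fluctuations still vanish if the number of types grows? One may expect so, because the share of each strategy follows a scalar mean dynamic for any number of types, and a scalar dynamic has no cycles. If they do not vanish, how often can they occur?

The paper makes three contributions.
\emph{i)} If the number of types may tend to infinity at any rate, we construct populations that oscillate periodically with a small amplitude that does not depend on the size--\textbf{Theorem~\ref{thm:wave}}. A bounded number of types cannot do so--\textbf{Proposition~\ref{prop:bounded}}.
\emph{ii)} We bound from below the mean time between swings of any fixed amplitude, with no assumption on the thresholds--\textbf{Theorem~\ref{thm:lower}}. In the setting of \cite{ar}, the bound is exponential in the size.
\emph{iii)} For small amplitudes, and for large size $N$ and large number of types $p$, the two bounds show that the logarithm of the shortest mean swing time is of order $\ln N+N/p$--\textbf{Corollary~\ref{cor:main}}.

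The construction uses the principle, due to B\"uttiker and Landauer \cite{buttiker,landauer}, that state-dependent noise can drive transport. Here the agents generate that noise themselves. Self-sustained currents \cite{colangeli} and collective periodicity \cite{daipra,marini} are known in other particle systems. In \cite{daipra,marini} the mean-field limit is itself periodic, whereas our mean dynamics equilibrate. The lower bound adapts the cutset argument of Nash-Williams \cite{nw} to a nonreversible chain, by means of identities familiar from transition path theory \cite{tpt}.

\subsection*{Notations}
We write $[N]=\{1,\ldots,N\}$, $|X|$ for the size of a set, and $X\triangle S$ for the symmetric difference. The letters $c$ and $C$ denote positive constants that do not depend on the population size and may change from line to line.

\section{Problem Formulation}
We use the model of \cite{ar}. Each agent $i\in[N]$ plays $\A$ or $\B$ and has a threshold $\tau(i)\in(0,1)$. At each step, one agent, drawn uniformly and independently, is activated and adopts her preferred strategy. When $m$ other agents play $\A$, a coordinator prefers $\A$ iff $m/N\geq\tau(i)$, and an anticoordinator prefers $\A$ iff $m/N\leq\tau(i)$. Agents of the same kind and threshold form a \emph{type}. The proportion of $\A$-players after $k$ activations is $x^N(k)$.

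Define the \emph{integer threshold} $\theta=\lceil N\tau\rceil$ for a coordinator and $\theta=\lfloor N\tau\rfloor+1$ for an anticoordinator. They prefer $\A$ iff $m\geq\theta$ and iff $m<\theta$, respectively. Agents with $\theta=N$ never change their preference. We call them \emph{stubborn} and treat them as having no integer threshold. Let $S_m$ be the set of agents who prefer $\A$ when $m$ others play it, with $S_N=S_{N-1}$ and $S_{-1}=S_0$.

The \emph{state} is the set $X$ of $\A$-players, and its \emph{level} is $n=|X|$. The numbers of dissatisfied $\B$-players and $\A$-players are
\[
u=|S_n\setminus X|,\qquad d=|X\setminus S_{n-1}|.
\]
We call $R=u+d$ the \emph{activity} and $u-d$ the \emph{drift}. If $D_n$ agents have $\theta=n$, then
\begin{equation}\label{eq:drift}
|u-d-b(n)|\leq D_n,\qquad b(n):=|S_n|-n.
\end{equation}
Level $n$ is \emph{free} if $D_n=0$. An agent's preference is constant as long as the level does not visit her integer threshold. At that level she is dissatisfied if she is a coordinator and satisfied otherwise.

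\begin{definition}
Let $W$ be continuous, nonconstant, and $1$-periodic. Populations of sizes $N\to\infty$ \textbf{oscillate} with waveform $W$ and period $P_N$ if, for every choice of initial states, there are random phases $\varphi_N$ such that
\[
\sup_{s\leq t\leq s'}\big|x^N(\lfloor tP_N\rfloor)-W(t+\varphi_N)\big|\to0
\]
in probability for all $0<s<s'$.
\end{definition}

The next notion also covers irregular fluctuations.

\begin{definition}
Fix levels $n_0,n_1$ with $n_1-n_0\geq\eps N$. A \textbf{swing} is a passage from level $n_0$ to level $n_1$ and back. In each recurrent class of the chain, the long-run number of swings per activation is almost surely a constant. Its reciprocal, possibly infinite, is the \textbf{mean swing time}. Let $T_\eps(N,p)$ be its minimum over all populations of $N$ agents with at most $p$ types, all recurrent classes, and all such $n_0,n_1$.
\end{definition}

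Can well-mixed populations oscillate, and how large is $T_\eps(N,p)$?

\section{Background}
We give each agent an independent Poisson clock of rate one and call the unit of time a \emph{round}. The sequence of activations has the same law as before, and there are $N$ activations per round on average. The level rises at rate $u$ and falls at rate $d$. Let $\Lg$ be the generator of this chain.

Besides Hoeffding's inequality, which also holds for sampling without replacement \cite{hoeffding}, we use the following standard estimates. They may be applied up to any stopping time.

\begin{lemma}\label{lem:std}
(a) Start at level $x+1$, and let $\rho>1$. If $d\geq\rho u$ strictly between $x$ and $x+\ell$, then $x+\ell$ is reached before $x$ with probability at most $\rho^{1-\ell}$. If instead $d\leq\rho u$, then $x+\ell$ or the stopping time comes before $x$ with probability at least $(\rho-1)\rho^{-\ell}$.

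(b) If a switch from the current state changes $V$ by at most $\Delta$, and $0<\sigma\Delta\leq1$, then $\Lg e^{\sigma V}\leq e^{\sigma V}(\sigma\Lg V+\sigma^2R\Delta^2)$.

(c) If $\Lg V\leq-1$ before a stopping time, then the mean of that time is at most the range of $V$.
\end{lemma}

Part (a) is optional stopping for $\rho^n$, part (b) follows from $e^y\leq1+y+y^2$ on $[-1,1]$, and part (c) follows from Dynkin's formula. All other proofs are in the appendix.

\section{An oscillating population}\label{sec:wave}
\subsection{Intuition and example}
By \eqref{eq:drift}, the drift at a free level does not depend on the past. The activity does.

\begin{example}
Let $K/2$ coordinators and $K/2$ anticoordinators have the integer threshold $z$. They contribute $K/2$ to every $|S_m|$, so the drift at free levels does not reveal $z$. After a long stay below $z$, they are all satisfied. If the level then exceeds $z$, they all become dissatisfied, and each of $u$ and $d$ gains about $K/2$. Thus the population is quiet on the side of $z$ where it has been and noisy on the other side.
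\end{example}

We place a small attracting well on each side of $z$. The quiet well holds the level much longer than the noisy one, so it stays quiet. The population therefore remembers the side from which it arrived. Next, we enclose the two wells by high barriers and repeat the pattern. A barrier is much easier to climb on the noisy side, so a population that arrived from below leaves upward. It then arrives at the next pair of wells from below, and the motion continues until it is reversed at the end of the row.

\subsection{The population}
Fix a small $\eta\in(0,1/100)$, an even integer $\lambda\geq100/\eta$, and then an integer $w$ that is large in terms of $\eta$ and $\lambda$. Put
\[
\rho(x)=\frac{\lambda x+1}{\lambda x-1},\qquad \kappa=\rho\big(\tfrac12+\tfrac32\eta\big)^{-w}.
\]
For $x\geq\eta$, the function $\rho$ is decreasing and satisfies $2/(\lambda x)\leq\ln\rho(x)\leq2(1+\eta)/(\lambda x)$. For integers $L,M\to\infty$, let
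\[
\beta=\lceil L/(\kappa\lambda)\rceil,\qquad K=\lambda\beta,\qquad F=2L/\lambda .
\]
Thus $\rho(x)$ is the ratio of the two rates when the activity is $xK$ and the drift has size $\beta$. For large $w$,
\begin{equation}\label{eq:scales}
100\beta\leq\eta K,\qquad L\leq\eta\beta,\qquad F\leq\kappa K.
\end{equation}
In this section and its proofs, $c$ and $C$ may depend on $\eta,\lambda,w$ unless stated otherwise. The constants in $O(\eta)$ are absolute, and $L$ is large.

For $0\leq i\leq M$, let $z_i=\lfloor N/2\rfloor+2Li$. The nonstubborn agents are as follows.
\begin{center}\footnotesize
\begin{tabular}{lcc}
\hline
Integer threshold & Coordinators & Anticoordinators\\
\hline
center $z_i$, $0<i<M$ & $K/2+\beta$ & $K/2-\beta$\\
center $z_i$, $i\in\{0,M\}$ & $K$ & $K$\\
lower well $z_i-w$, $i<M$ & $w$ & $w+2\beta$\\
upper well $z_i+w$, $i>0$ & $w$ & $w+2\beta$\\
ridge $z_i+L$, $i<M$ & $2\beta+2L$ & $0$\\
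\hline
\end{tabular}
\end{center}
They number at most $3K(M+1)$, which we will keep below $N/4$. The remaining agents are stubborn, and we choose how many of them prefer $\A$ so that $|S_0|=z_0+\beta$. There are at most $7M+4$ types. Let $K_i\in\{K,2K\}$ be the number of \emph{central} agents, those with $\theta=z_i$.

The ridges divide the levels into \emph{cells} $0,\ldots,M$. In cell $i$,
\begin{equation}\label{eq:b}
b(n)=\pm\beta-(n-z_i).
\end{equation}
As $n$ increases, the sign starts as plus. It becomes minus at each well, and plus at each ridge and each center $z_i$ with $0<i<M$. The \emph{core} of cell $i$ consists of the levels within $w+1$ of $z_i$. At a free level outside the cores, the drift points to the nearest core and has size at least $\beta$.

For $i<M$, the \emph{rest state} $X_i^+$ has level $z_i-w$. In it, the coordinators of that well play $\B$, exactly $\beta$ of its anticoordinators play $\A$, and all other agents are satisfied. We identify states that differ by a permutation within a type. The construction is symmetric under reflecting the levels and exchanging the strategies. This defines rest states $X_i^-$ for $i>0$, and each statement below has a mirror image.

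\subsection{Motion within a cell}
A \emph{sojourn} in cell $i<M$ starts in its core. A \emph{hop}, upward or downward, occurs when the level reaches another core. The agents of the center, wells, and ridges of cell $i$ are \emph{local}, and the others are \emph{remote}. At most $9\beta$ local agents are not central. Write $z=z_i$ and $a=z-w$, and define
\begin{itemize}
\item $U$, the number of dissatisfied remote agents;
\item $Y$, the number of local agents with $\theta\neq a$ who do not play the strategy that they prefer at level $a$.
\end{itemize}
Before a hop, $U$ never increases, and each agent it counts is removed at rate one. Moreover, $R\leq U+K_i+9\beta$, and
\begin{equation}\label{eq:R}
\begin{aligned}
R&=U+Y+w &&\text{at level }a,\\
R&\leq U+Y+9\beta &&\text{at levels below }z,\\
R&\geq U+K_i-Y &&\text{at levels above }z.
\end{aligned}
\end{equation}
A \emph{leak} occurs if $Y$ exceeds its initial value by more than $\eta K$. The sojourn ends at the first hop, leak, or switch into $X_i^+$.

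\begin{lemma}\label{lem:settle}
Let a sojourn in cell $i<M$ start with $U\leq8K$ and, if $i>0$, with $Y\leq(\frac12-4\eta)K$. Its duration has second moment at most $K^C$, and it ends in a leak with probability at most $e^{-3F}$.
\end{lemma}

The \emph{climb} of a hop runs from the last exit from the core to the next visit to the ridge.

\begin{lemma}\label{lem:hop}
The following hold in the setting of Lemma~\ref{lem:settle}.

(a) For fixed $x\geq\eta$, the probability of a hop with $R\leq xK$ at the free levels of its climb is at most $e^{-F/x+o(F)}$.

(b) With probability at least $1-e^{-3F}$, no excursion outside the cores lasts more than $\eta$ rounds.

(c) A sojourn from $X_i^+$ ends in an upward hop with probability $q_i\geq e^{-(1+O(\eta))FK/K_i}$.
\end{lemma}

\subsection{Motion between cells}
A \emph{cycle} starts at $X_i^+$ and consists of consecutive sojourns. It ends when a sojourn ends at its rest state, or when the cycle fails. Define $t_1$ by $e^{-t_1}=\frac12+8\eta$.

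The cycle is \emph{regular} if $1\leq i\leq M-7$. A regular cycle may make $h\leq6$ upward hops. If $h\geq1$, these may be followed by one downward hop within $t_1$ rounds of the last of them. The cycle \emph{fails} at any other hop, at a leak, or when a sojourn starts with $Y>(\frac12-4\eta)K$. All regular cycles have the same law up to translation. Let $q$ be the common value of $q_i$ for $0<i<M$.

\begin{lemma}\label{lem:cycle}
A regular cycle fails with probability at most $e^{-(5/2-O(\eta))F}$. Moreover, $q\leq e^{-(1-O(\eta))F}$, and given a first upward hop, the cycle ends at $X_{i+1}^+$ with probability $1-o(1)$.
\end{lemma}

So a step takes about $e^F$ rounds, and the direction is kept for at least about $e^{3F/2}$ steps. Requiring $N$ reliable steps gives $e^F\approx N^{2/3}$, which explains the exponent $8/3$. The next lemma shows that neither a failure nor a bad initial state stops the motion.

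\begin{lemma}\label{lem:recover}
From any state, the mean time to reach a rest state is at most $(\ln N+K^C)e^{F/2}$ rounds.
\end{lemma}

\begin{theorem}\label{thm:wave}
For every $\delta>0$ there is $\eps_0>0$ with the following property. If $0<\eps\leq\eps_0$ and $p_N\to\infty$, then there are populations of all large sizes $N$, with at most $p_N$ types, that oscillate with the waveform
\[
W(t)=\tfrac12+2\eps\operatorname{dist}(t,\mathbb{Z})
\]
and a period $P_N\leq N^{8/3+\delta}e^{N/p_N}$.
\end{theorem}

\begin{remark}
Take $\tau=(\theta-\frac13)/N$ for coordinators and $\tau=(\theta-\frac23)/N$ for anticoordinators. The thresholds of the types are then distinct and are not multiples of $1/N$. So each population satisfies \cite[Assumption~1]{ar}, and its mean dynamics always equilibrate \cite[Theorem~2]{ar}. Yet averaging over a period shows that the stationary laws of $x^N$ converge to the uniform law on $[\frac12,\frac12+\eps]$. This does not contradict \cite{ar}, where the types do not vary with $N$. It shows that the vanishing of fluctuations is not uniform over populations.
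\end{remark}

The growth of $p_N$ cannot be dispensed with.

\begin{prop}\label{prop:bounded}
Populations with a bounded number of types do not oscillate, even if their thresholds and proportions vary with $N$.
\end{prop}

\section{A lower bound for every population}\label{sec:lower}
Fix $\eps\in(0,1)$, a population, levels with $n_1-n_0\geq\eps N$, and a recurrent class with stationary law $\pi$. Let $\nu$ be the number of swings per round, so that the mean swing time is $N/\nu$. We may assume $\nu>0$. State $X$ is visited at rate $f(X)=\pi(X)R(X)$. In this section and its proofs, constants depend only on $\eps$, and $N$ is large.

The idea is that most levels have few thresholds nearby. There the population is rarely very active, and it forgets where it came from with a probability that is not too small.

Give level $n$ the weight $\omega(n)=1+D_n+N\pi(|X|=n)$. The total weight is at most $4N$. Let $D=\lceil200/\eps\rceil$ and, for a given level $j$, write $I_r=[j-r,j+r]$. Call $j$ \emph{good} if it lies in the middle third of $[n_0,n_1]$ and
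\begin{equation}\label{eq:good}
\omega(I_r)\leq Dr\quad\text{for all integers }r\geq1.
\end{equation}
Among the intervals that violate \eqref{eq:good}, select disjoint ones greedily by decreasing radius. Their radii sum to at most $4N/D$, and doubling these radii covers the midpoints of all violating intervals. So at most $20N/D$ levels violate \eqref{eq:good}, and at least $\eps N/5$ levels are good.

Fix a good $j$. A state is \emph{$r$-hot} if its level is in $I_r$ and $|X\triangle S_j|>3Dr$. Let $\Phi(r)$ be the total rate of visits to $r$-hot states.

\begin{lemma}\label{lem:hot}
There are $c_0,r_0>0$ such that $\min\{\nu,\Phi(r)\}\leq e^{-c_0r}/N$ for every good $j$ and every integer $r\geq r_0$.
\end{lemma}

\begin{lemma}\label{lem:merge}
Let $j$ be good, $r\geq1$, and $Q=5D^2r$. There is a state $X^*$ with the following property. From every state at level $j$ or $j+1$ that is not $r$-hot, the chain reaches $X^*$ within $8Q$ switches with probability at least $e^{-8Q}$. Here we identify states that differ by a permutation of agents of the same kind and integer threshold.
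\end{lemma}

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there are $c,N_0>0$ such that
\[
T_\eps(N,p)\geq N^{2+c}e^{cN/p}\quad\text{for all }N\geq N_0,\ p\geq1.
\]
\end{theorem}

\section{The shortest mean swing time}
The two theorems combine as follows.

\begin{cor}\label{cor:main}
For every $\delta>0$ and every sufficiently small $\eps>0$, there is $c>0$ such that, for all sufficiently large $N$ and $p$,
\[
N^{2+c}e^{cN/p}\leq T_\eps(N,p)\leq N^{8/3+\delta}e^{N/p}.
\]
In particular, for such $\eps$, $T_\eps(N,p_N)$ is bounded by a polynomial in $N$ if and only if $p_N=\Omega(N/\ln N)$.
\end{cor}

For comparison, a level moving a bounded distance per round in a persistent direction would swing in order $N^2$ activations. A simple random walk making one step per round would need order $N^3$. For small amplitudes and unrestricted types, the fastest populations are separated from both by a power of $N$.

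\section{Concluding Remarks}
Heterogeneity of thresholds alone can sustain macroscopic periodic behavior in a well-mixed population of best-responders. An unbounded number of types is necessary, and any rate of growth suffices. The mean dynamics miss this behavior because the direction of motion is stored in the number of dissatisfied agents, which does not enter the drift.

We have not determined the best exponent of $N$ in Corollary~\ref{cor:main}. The amplitude $\eps_0$ given by our proof is very small, and we do not know whether amplitudes close to one are possible. The construction is also finely tuned: it uses coordinators and anticoordinators whose thresholds differ by less than $1/N$. It says nothing about thresholds drawn at random.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:settle}}
\begin{proof}
Throughout the sojourn, $R\leq11K$. Divide it into \emph{stages} according to the value of $k=\lfloor U/(\eta K)\rfloor$. There are at most $9/\eta$ stages. Let $t=\frac12+k\eta$ if $i>0$, and $t=11$ if $i=0$. For $i>0$ we have $Y\leq(\frac12-3\eta)K$ before a leak. Hence \eqref{eq:R} gives
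\begin{equation}\label{eq:stage}
\begin{aligned}
R&\leq tK&&\text{below }z,\\
R&\geq(t+3\eta)K&&\text{above }z,\text{ if }i>0.
\end{aligned}
\end{equation}

\emph{Step 1) A function of the level.} Put $\rho_1=\rho(t+\eta)$, $\rho_2=\rho(t+2\eta)$, and
\[
J=600\lambda/\eta,\qquad G=J^3\rho_2^{w-1},\qquad\gamma=G\rho_1^{1-w}.
\]
We have $\rho_2<\rho_1$ and $\rho_2<\rho(\frac12+\frac32\eta)$. So, in every stage,
\begin{equation}\label{eq:w}
w\gamma\to0\quad\text{and}\quad G\kappa\to0\quad\text{as }w\to\infty.
\end{equation}
Let $g(a)=0$. Let $g$ increase with the distance from $a$ up to the ridges and decrease beyond them. The absolute increments between consecutive levels are
\begin{itemize}
\item $\gamma,\gamma\rho_1,\ldots,G$ on the first $w$ steps on either side of $a$;
\item $G$ on all steps below $a-w$;
\item $G/J,G/(J\rho_2),\ldots,J^2$ on the $w$ steps from $z$ to $z+w$;
\item $J$ on all steps above $z+w$.
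\end{itemize}
Let $s=s(n)$ be the larger of the two absolute increments next to $n$, and let $\bar s\geq s/2$ be their mean. We claim that
\begin{equation}\label{eq:g}
\Lg g\leq-\eta\beta s/26\qquad\text{for }n\neq a.
\end{equation}

If $0<|n-a|<w$, the drift toward $a$ is at least $\beta-w$. Since $(\rho_1-1)/(\rho_1+1)=1/(\lambda(t+\eta))$, \eqref{eq:stage} gives
\[
\Lg g\leq\bar s\Big(\frac{t\beta}{t+\eta}-\beta+w\Big)\leq-\frac{\eta\beta\bar s}{13}.
\]
If $z<n<z+w$ and $i>0$, the upward drift is at most $\beta$, so
\[
\Lg g\leq\bar s\Big(\beta-\frac{(t+3\eta)\beta}{t+2\eta}\Big)\leq-\frac{\eta\beta\bar s}{13}.
\]
For $i=0$, the drift there is at most $-\beta$, so $\Lg g\leq-\beta\bar s$.

At $n=z$, we have $d\geq z-|S_{z-1}|=\beta$. At $n=z+w$, we also have $d\geq\beta$. For $i=0$ this follows from \eqref{eq:b}. For $i>0$ it follows from $|X\triangle S_{n-1}|\geq K-Y\geq K/2$ and $|S_{n-1}|-n\leq\beta$. At both levels, therefore, $\Lg g\leq s(11K/J-\beta)\leq-\beta s/2$.

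At a ridge, both moves decrease $g$, and $R\geq2\beta$. At every remaining level, the two absolute increments are equal, and a drift of at least $\beta$ points toward smaller $g$. This proves \eqref{eq:g}.

\emph{Step 2) A Lyapunov function.} Let $V=Y+g$. Consider the levels below $z$ that lie above the lower ridge, if there is one. There $Y$ cannot increase, and $\Lg Y=-Y$. At all other levels, $s\geq J$, so $\Lg Y\leq11K\leq\eta\beta s/52$. Hence
\begin{equation}\label{eq:V}
\Lg V\leq
\begin{cases}
-Y+\gamma R&\text{at }a,\\
-Y-\eta\beta s/26&\text{at the other such levels},\\
-\eta\beta s/52&\text{elsewhere, where }s\geq J.
\end{cases}
\end{equation}

\emph{Step 3) Duration.} The count $U$ vanishes in mean time $O(\ln K)$. After that $g$ is fixed. By \eqref{eq:R}, \eqref{eq:w}, and \eqref{eq:V}, we then have $\Lg V\leq-\frac12$ unless $n=a$ and $Y=0$. The range of $V$ is $O(K)$. This is so also for $i=0$, because $|b(n)|\leq R$ at free levels keeps $n$ within $O(K)$ of $z$. Thus, within mean time $O(K)$, the sojourn ends or reaches a state with $n=a$ and $U=Y=0$.

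In such a state, at most $w$ coordinators of the well play $\A$. Let them switch one by one, each followed by a $\B$-playing anticoordinator of the well. This leads to $X_i^+$ and has probability at least $(11K)^{-2w}$. Repeating the attempt shows that the mean remaining duration is at most $K^C$ from every state of the sojourn. The Markov property then bounds the second moment. The mean number of switches is also at most $K^C$.

\emph{Step 4) Leaks.} In this step, $c$ does not depend on $w$. Let $\eta'=\eta^2/20$. If $Y\geq\eta'K$, then \eqref{eq:w} and \eqref{eq:V} give $\Lg V\leq-cK(1+s)$. A switch changes $V$ by at most $1+s\leq2G$. By Lemma~\ref{lem:std}(b), $e^{cV/G}$ is a supermartingale within a stage while $Y\geq\eta'K$.

A leak requires an interval within one stage on which $Y\geq\eta'K$ and $Y$ rises by at least $2\eta'K-1$. We may take both ends of the interval just after switches that raise $Y$. There $|g|\leq2GL\leq2G\kappa K$, so $V$ rises by at least $\eta'K$. From a given switch, this has probability at most $e^{-cK/G}$, which is at most $e^{-4F}$ by \eqref{eq:scales} and \eqref{eq:w}. Summing over the switches gives $K^Ce^{-4F}\leq e^{-3F}$.
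\end{proof}

\subsection{Proof of Lemma~\ref{lem:hop}}
\begin{proof}
The mean number of exits from the core is at most $K^C$.

\emph{Part (a).} During such a climb, the inward rate is at least $\rho(x)$ times the outward rate. By Lemma~\ref{lem:std}(a), each exit starts such a climb with probability at most $\rho(x)^{w+2-L}\leq Ce^{-F/x}$.

\emph{Part (b).} Outside the cores, the distance $y$ to the nearest core satisfies $\Lg y\leq-\beta$. By Lemma~\ref{lem:std}(b), $\exp((y+\beta t/2)/(22\lambda))$ is a supermartingale in the time $t$. So an excursion lasts more than $\eta$ with probability at most $2e^{-\eta K/(44\lambda^2)}$. By \eqref{eq:scales}, this is at most $e^{-4F}$ for large $w$.

\emph{Part (c).} With probability at least $K^{-C}$, the first switches are by the $w$ coordinators of the well and then by $w+2$ central coordinators. The level is then $z+w+2$. Between the core and the upper ridge, and before a leak, $R\geq K_i-\eta K$ and $d-u\leq(1+\eta)\beta$. So $d\leq\rho'u$, where $\rho'=\rho((1-2\eta)K_i/K)$. By Lemma~\ref{lem:std}(a), the ridge or a leak comes before the core with probability at least $c(\rho')^{-L}$.

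At the ridge, $u\geq\beta$. Beyond it, $u\geq\rho(11)d$, so $\rho(11)^{-n}$ is a supermartingale. Hence a hop or a leak follows with probability at least $c$. Altogether, $q_i\geq K^{-C}(\rho')^{-L}-e^{-3F}$, which gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cycle}}
\begin{proof}
Say that an event \emph{costs} $y$ if its probability, given the past at the start of the current sojourn, is at most $e^{-(y-O(\eta))F}$. Costs of successive sojourns add. By \eqref{eq:scales}, an event of probability $e^{-cK}$, with $c$ independent of $w$, costs $3$. So do a leak and the exception in Lemma~\ref{lem:hop}(b). A cycle has at most eight sojourns, so we may exclude all such events.

After $h\leq6$ upward hops, only agents local to cells $i,\ldots,i+h$ can be dissatisfied. At most $63\beta\leq\eta K$ of them are not central. The sojourn in cell $i+h$ thus starts with $U\leq(h+\eta)K$ and $Y\leq\eta K$, and it keeps $Y\leq2\eta K$. Therefore $R\leq(h+1+\eta)K$ throughout, and
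\begin{equation}\label{eq:below}
R\leq(h+3\eta)K\quad\text{below }z_{i+h}.
\end{equation}
By Lemma~\ref{lem:hop}(a), the next upward hop costs $1/(h+1)$. So $h$ upward hops cost $H_h=1+\frac12+\cdots+\frac1h$, and seven cost $H_7>5/2$. A downward hop costs $3$ if $h=0$, and $1/h$ otherwise. This proves the last two claims. It remains to consider a downward hop with $h\geq1$.

\emph{Case 1) It comes after time $t_1$,} measured from the last upward hop. Its climb then starts after time $t_1-\eta$. By Hoeffding's inequality, outside an excluded event, we have $U\leq e^{\eta-t_1}(h+\eta)K+\eta K$ by that time. By \eqref{eq:R}, $R\leq(h/2+O(\eta))K$ during the climb. So the hop costs $2/h$.

\emph{Case 2) It comes by time $t_1$.} Outside an excluded event, at most $(1-e^{-t_1}+\eta)K=(\frac12-7\eta)K$ central agents of cell $i+h-1$ are activated in this time. The new sojourn in that cell thus starts with
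\[
Y\leq2\eta K+(\tfrac12-7\eta)K+9\beta\leq(\tfrac12-4\eta)K
\]
and $U\leq8K$. A failure now needs one more hop. Since \eqref{eq:below} still holds, that hop costs $1/h$ in either direction.

In both cases a failure costs $H_h+2/h$. The minimum over $1\leq h\leq6$ is $5/2$, attained at $h=2$ and $h=3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recover}}
\begin{proof}
We describe an attempt that can start at any state and is abandoned at its first unsuccessful step. It has mean duration $O(\ln N+K^C)$ and succeeds with probability at least $K^{-C}e^{-F/4}$. Repeating it proves the lemma.

\emph{Step 1) Reducing the activity.} Let $Z_t=|X\triangle S_n|$ at time $t$. Let $\Lambda$ be the number of agents whose integer threshold is visited in the first round. All other agents keep their preferences. So $R\leq Z_0+\Lambda$ in that round, and $\E Z_1\leq Z_0/e+\E\Lambda$.

All integer thresholds lie in $[z_0-w,z_M+w]$, where $|u-d|\leq3K$. A subinterval of length $y$ contains those of at most $C(K+y)$ agents. The visited subinterval has length at most $3K$ plus twice the largest absolute value of the martingale $n(t)-n(0)-\int_0^t(u-d)$. Doob's inequality gives
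\[
\E\Lambda\leq CK+C\sqrt{Z_0+\E\Lambda}.
\]
Hence $\E\Lambda\leq CK+Z_0/10$ and $\E Z_1\leq Z_0/2+CK$. After $\lceil\log_2N\rceil$ rounds, $Z_t\leq CK$ with probability at least $\frac12$.

\emph{Step 2) Removing $U$.} The level is now within $O(K)$ of a core, since $|b(n)|\leq Z_t$. It reaches a core in mean time $O(1)$ by Lemma~\ref{lem:std}(c), visiting at most one ridge. From then until a hop, $R\leq CK$. By Lemma~\ref{lem:std}(a), a hop within $K$ rounds has probability at most $CK^2e^{-cL}=o(1)$. So, with probability $1-o(1)$, within $K$ rounds the chain is in a core with $U=0$.

\emph{Step 3) Choosing a side.} Let $Y^+=Y$, and let $Y^-$ be its mirror image. Suppose that the cell is an end cell, or that $\min\{Y^+,Y^-\}\leq(\frac12-4\eta)K$. Then Lemmas~\ref{lem:settle} and \ref{lem:hop}(a), or their mirror images, lead to a rest state with probability $1-o(1)$.

Otherwise, since $Y^++Y^-\leq K+18\beta$, we may assume $Y^+\leq K/2+9\beta$. Also, $|X\triangle S_m|\geq K/3$ for all $m$ within $w+2$ of $z$. So moves in both directions remain available for the next $2w+1$ switches in the core. With probability at least $K^{-C}$, the level goes straight to $a$, and then $Y\leq K/2+10\beta$.

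While $|n-a|<w$, the count $Y$ cannot increase, and $R\leq(\frac12+\frac\eta2)K$. Away from $a$, the drift toward $a$ is at least $\beta-w$. So an excursion from $a$ reaches distance $w$ with probability at most $\chi=\rho(\frac12+\eta)^{1-w}$. Stopped at that distance, it has mean duration $O(1)$. While $Y\geq K/3$, its first switch lowers $Y$ with probability $Y/(Y+w)\geq1-3w/K$. Thus $Y$ falls to $(\frac12-4\eta)K$ within $K$ excursions with probability at least
\[
(1-\chi)^K(1-3w/K)^K\geq ce^{-2\chi K}.
\]
As $w\to\infty$, $\chi/\kappa\to0$. Since $F\sim2\kappa K/\lambda$, we have $2\chi K\leq F/4$ for large $w$. The preceding case now applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wave}}
\begin{proof}
Assume $\delta\leq1$, take $\eta$ small in terms of $\delta$, and set $\eps_0=\kappa/10$. Let
\[
L=\Big\lceil\max\Big\{\frac\lambda2\Big(\frac23+\frac\delta2\Big)\ln N,\ \frac{4\eps N}{p_N}\Big\}\Big\rceil,\quad M=\Big\lfloor\frac{\eps N}{2L}\Big\rfloor.
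\]
Then $L,M\to\infty$ and $2LM\sim\eps N$. For large $N$, we have $7M+4\leq p_N$ and $3K(M+1)\leq N/4$.

\emph{Regular cycles.} Let $\xi\in\{0,\ldots,6\}$ be the number of cells gained in a regular cycle, with $\xi=0$ on failure, and let $\mu=\E\xi$. By Lemma~\ref{lem:cycle}, $(1-o(1))q\leq\mu\leq6q$. Let $\bar t$ be the mean duration of the cycle. We have $\bar t\geq1/w$, because $R=w$ at rest. By Lemma~\ref{lem:settle}, the second moment of the duration is at most $K^C$.

Couple successive regular cycles with $k_0=\lceil2M/\mu\rceil$ independent copies. By Lemmas~\ref{lem:hop}(c) and \ref{lem:cycle}, one of them fails with probability at most
\[
Ne^{-(3/2-O(\eta))F}=o(1).
\]
The variances of their gains sum to at most $6\mu k_0=o(M^2)$. The variances of their durations sum to at most $k_0K^C=o((M\bar t/\mu)^2)$, since $\mu$ is exponentially small in $K$. By Kolmogorov's inequality, the cell index grows at speed $\mu/\bar t$ until it exceeds $M-7$, with a uniform error that is $o(M)$ in probability.

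\emph{The ends.} In a cycle from $X_i^+$ with $i=0$ or $i>M-7$, allow only one hop, which must be upward. If it enters cell $M$, use the mirror image of a sojourn, with rest state $X_M^-$. The first sojourn ends in a leak or a downward hop with probability at most $2e^{-3F}=o(q_i)$. After an upward hop, Lemmas~\ref{lem:settle} and \ref{lem:hop}(a) show that the second sojourn ends at its rest state with probability $1-o(1)$.

So each of these at most seven cells is passed without failure with probability $1-o(1)$. The mean time until passage or failure is at most $\bar t/q+K^C$ for $i>0$, and at most $K^C/q_0$ for $i=0$. Both are $O(\bar t/\mu)$, the latter because $q_0\geq e^{-(1/2+O(\eta))F}$.

\emph{Conclusion.} Within a cycle, the level moves by $O(K)=o(N)$. Hence the chain travels from $X_0^+$ to $X_M^-$ at asymptotically constant speed in $(1+o(1))M\bar t/\mu$ rounds. By symmetry, it returns in the same way. The argument applies from every rest state. By Lemma~\ref{lem:recover} and $N\leq CMK$, a rest state is reached in mean time $o(M\bar t/\mu)$. The first one reached determines $\varphi_N$.

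The law of large numbers for the Poisson clocks converts rounds into activations. This gives the waveform $W$, with
\[
P_N=2NM\bar t/\mu\leq N^2e^{(1+O(\eta))F}\leq N^{8/3+\delta}e^{N/p_N}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}
\begin{proof}
Let $\Theta$ consist of $0$, $N$, and the integer thresholds, and let $\zeta(n)=\operatorname{dist}(n,\Theta)$. Define $V$ by
\[
V(m+1)-V(m)=b(m)\min\{\zeta(m),\zeta(m+1)\}.
\]
Its range is at most $N^3$. If $n\in\Theta$, both increments next to $n$ vanish. Otherwise, both are within $2N$ of $b(n)\zeta(n)$, and $u-d=b(n)$. Hence $\Lg V\geq b^2\zeta-2N^2$. The expected average of $b^2\zeta/N^3$ over $T$ rounds is therefore at most $2/N+1/T$.

With at most $p$ types, $\Theta\cup\{|S_m|:0\leq m<N\}$ has at most $2p+3$ points, and $b^2\zeta$ is at least the cube of the distance to this set. Along a subsequence, these sets divided by $N$ converge to a finite set $\Sigma$.

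Suppose that the populations oscillate. An activation changes $x^N$ by at most $1/N$, so $P_N\geq cN$. Averaging over $k$ periods and letting $N\to\infty$ gives $\int_0^1\operatorname{dist}(W(t),\Sigma)^3dt\leq1/(ck)$ for every $k$. So the continuous function $W$ takes finitely many values and is constant, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hot}}
\begin{proof}
If $r\geq N/(3D)$, no state is $r$-hot. Otherwise, $I_{2r}\subset(n_0,n_1)$, and we show that for large $r$,
\begin{equation}\label{eq:rec}
\min\{\nu,\Phi(r)\}\leq Cr\Phi(2r)+Cr^3e^{-2c_0r}/N.
\end{equation}
The lemma follows by downward induction. Indeed, if $\nu>e^{-c_0r}/N$, then the claim for $2r$ gives $\Phi(2r)\leq e^{-2c_0r}/N$, and \eqref{eq:rec} gives the claim for $r\geq r_0$.

Let $\Omega$ be the set of states with level in $I_{2r}$ that are not $2r$-hot. At these levels, agents with $\theta\notin I_{2r}$ prefer what $S_j$ prescribes. By \eqref{eq:good}, $R\leq8Dr$ on $\Omega$, $\pi(\Omega)\leq2Dr/N$, and $f(\Omega)\leq Cr^2/N$.

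Put $k=200D$ and $\ell=\lfloor r/k\rfloor$. In each of $[j-2r,j-r]$ and $[j+r,j+2r]$, choose $k$ blocks $[x,x+\ell]$ with disjoint interiors. Call a block \emph{light} if its interior has weight at most $r/50$. At least $k/2$ blocks on each side are light. Comparing preferences with those prescribed by $S_x$ shows that
\[
|u-d-b(x)|\leq r/50
\]
in the interior of a light block.

\emph{Case 1) Some light block has $|b(x)|\geq r/25$.} In its interior and within $\Omega$, one of the rates exceeds the other by a factor of at least $1+1/(400D)$. Every swing crosses the block against this drift. Such a crossing either visits a $2r$-hot state or stays in $\Omega$. By Lemma~\ref{lem:std}(a), $\nu\leq\Phi(2r)+f(\Omega)e^{-cr}$.

\emph{Case 2) There is no such block.} Then $|u-d|\leq3r/50$ inside every light block. In time $6/k$, the drift moves the level by at most $0.4\ell$. Call a passage through the interior of a light block \emph{fast} if it stays in $\Omega$ and takes time at most $6/k$. By Lemma~\ref{lem:std}(b), a fast passage starts from a given state with probability at most
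\[
\inf_{0<\sigma\leq1}\exp(-\sigma\ell/2+48\sigma^2Dr/k)\leq e^{-cr}.
\]

Suppose that the stationary chain is in an $r$-hot state of $\Omega$ at time $0$. One of the following happened during $[-3,0]$.
\begin{itemize}
\item The chain stayed in $\Omega$. Then more than $Dr$ of the at most $6Dr$ agents who were in $X\triangle S_j$ at time $-3$ were not activated. Since $6e^{-3}<1$, this has probability at most $\pi(\Omega)e^{-cr}$.
\item It last entered $\Omega$ from a $2r$-hot state. This has probability at most $3\Phi(2r)$.
\item It last entered $\Omega$ from a level outside $I_{2r}$. It then crossed at least $k/2$ light blocks, and one of these passages was fast. This has probability at most $Cf(\Omega)e^{-cr}$.
\end{itemize}
So $\Phi(r)$ is at most $\Phi(2r)$ plus $8Dr$ times the sum of these three bounds. In both cases, \eqref{eq:rec} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:merge}}
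\begin{proof}
By exchanging the strategies if necessary, assume $|S_j|\geq j+1$. For $m\geq j$, let $E_m=S_j\cap S_m$. These sets decrease, and $E_{m-1}\setminus E_m$ consists of anticoordinators with $\theta=m$. Let $m$ be the least integer above $j$ with $|E_m|\leq m$. Then $|E_{m-1}|\geq m$ and $m\leq|S_j|$. The conditions
\[
E_m\subseteq X^*\subseteq E_{m-1},\qquad|X^*|=m
\]
determine $X^*$ up to the stated identification. If the initial level is $j$, first add an agent of $S_j\setminus X$. Then proceed as follows.
\begin{enumerate}
\item While $X\not\subseteq S_j$, remove an agent of $X\setminus S_j$ and add one of $S_j\setminus X$.
\item Add agents of $E_{m-1}\setminus X$ until the level is $m$.
\item While $X\not\subseteq E_{m-1}$, remove an agent of $X\setminus E_{m-1}$ and add one of $E_{m-1}\setminus X$.
\item While $E_m\not\subseteq X$, add an agent of $E_m\setminus X$ and remove one of $X\setminus E_m$.
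\end{enumerate}
After Phase 1 we have $X\subseteq S_j$, so every move is a best response. The final state is $X^*$.

The initial state is not $r$-hot, so $m\leq j+3Dr+1$ and the level stays in $I_{4Dr}$. Thus $R\leq3Dr+4D^2r\leq Q$ throughout. When $y$ iterations of a phase remain, each move of the next iteration has at least $y$ choices. So a phase has $y\leq Q$ iterations, and it is followed with probability at least $(y!/Q^y)^2\geq e^{-2Q}$. For Phase 2 and for the initial move, the bound is $e^{-Q}$. Multiplying these bounds gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Part 1) The power of $N$.} Let $h(X)$ be the probability of reaching a level at least $n_1$ before a level at most $n_0$. Then $\Lg h$ vanishes except at levels $n_0$ and $n_1$. The sum of $\pi\Lg h$ over level $n_0$ is the rate of departures that reach $n_1$ before returning, which is $\nu$. Similarly, the sum over level $n_1$ is $-\nu$.

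Let $\Gamma(X)$ be the sum of $(h(X')-h(X))^2$ over all switches $X\to X'$. Since $\Gamma=\Lg(h^2)-2h\Lg h$, stationarity gives
\begin{equation}\label{eq:energy}
\sum_X\pi(X)\Gamma(X)=2\nu.
\end{equation}

Take $r=\lceil\alpha\ln N\rceil$, with $\alpha>0$ chosen below, and suppose that $\nu>2e^{-c_0r}/N$. For each good $j$, Lemma~\ref{lem:hot} gives $\Phi(r)\leq\nu/2$. Let $h_j=h(X^*)$, with $X^*$ from Lemma~\ref{lem:merge}. Stationarity applied to $(h-h_j)\mathbf{1}_{\{n\leq j\}}$ gives
\[
\nu=\sum_{X\to X'}\pm\,\pi(X)\,(h(X')-h_j).
\]
The sum is over switches between levels $j$ and $j+1$, with the plus sign for upward ones. The total rate into $X'$ is $f(X')$, so $r$-hot states $X'$ contribute at most $\nu/2$. Let $\mathcal C$ be the set of the other states at these two levels. Then $f(\mathcal C)\leq4D^2r/N$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{\nu^2}{4}\leq\frac{4D^2r}{N}\sum_{X\in\mathcal C}f(X)(h(X)-h_j)^2.
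\end{equation}

Start from $X\in\mathcal C$, and let $X_k$ be the state after $k$ switches. Since $Q=O(\ln N)$, the first $8Q$ switches stay inside $(n_0,n_1)$, where $h(X_k)$ is a martingale. Stopping it at $X^*$ and using Lemma~\ref{lem:merge}, we obtain
\[
e^{-8Q}(h(X)-h_j)^2\leq\E\sum_{k<8Q}\frac{\Gamma(X_k)}{R(X_k)}.
\]
The measure $f=\pi R$ is invariant for the chain $X_k$. So the sum in \eqref{eq:cs} is at most $8Qe^{8Q}$ times the sum of $\pi\Gamma$ over the levels within $8Q+1$ of $j$.

Now add \eqref{eq:cs} over the at least $\eps N/5$ good levels. Each state is counted at most $16Q+3$ times, so \eqref{eq:energy} yields $\nu\leq e^{Cr}/N^2$. In all cases, therefore,
\[
\nu\leq\max\{2e^{-c_0r}/N,\ e^{Cr}/N^2\}.
\]
Choosing $\alpha=1/(c_0+C)$ gives $N/\nu\geq N^{2+c}$.

\emph{Part 2) The number of types.} Now let $r=\lfloor\eps N/(20p)\rfloor$. If $r$ is below a large constant, then $N/p$ is bounded, and Part 1 suffices after decreasing $c$. Otherwise, at most $p(2r+1)<\eps N/5$ levels are within $r$ of an integer threshold. So for some good $j$, all levels in $I_r$ are free.

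Assume $b(j)\leq0$, the other case being symmetric. Each swing contains a passage from $j$ to $j+r$ inside $I_r$. Start at level $j$ from a state that is not $r$-hot. While the level stays in $I_r$, the at most $3Dr$ dissatisfied agents switch once each, in uniformly random order. Their steps $\pm1$ sum to $b(j)\leq0$. By Hoeffding's inequality, some partial sum reaches $r$ with probability at most $3Dre^{-r/(6D)}$. Hence
\[
\nu\leq\Phi(r)+Cr^2e^{-r/(6D)}/N.
\]
With Lemma~\ref{lem:hot}, this gives $N/\nu\geq N^2e^{cN/p}$. The geometric mean of the bounds from the two parts proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:wave} with $\delta/2$ and amplitude $2\eps$. Take $n_0=\lfloor(1+\eps)N/2\rfloor$ and $n_1=\lceil(1+3\eps)N/2\rceil$. For large $N$ and from every state, a full swing occurs within $\lceil3P_N\rceil$ activations with probability at least $\frac12$. So the mean swing time is at most $2\lceil3P_N\rceil$. The upper bound thus holds eventually along every sequence $p_N\to\infty$, and hence for all sufficiently large $N$ and $p$.
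\end{proof}

\end{document}
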